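# Limits of integral geometry reweighting: a square-root threshold for the search-subspace dimension on pinched convex hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangoubi and Edelman proposed to sample a manifold by cutting it with random subspaces and weighting the slices by their Chern-Gauss-Bonnet curvature. On a round sphere this removes a variance that is exponential in the slice dimension $d$. We determine how far any reweighting can go on closed convex hypersurfaces of $\mathbb R^{n+1}$.

Suppose that all principal curvatures lie within a fixed factor $\Lambda$ of one another, and that $d\to\infty$ with $d=o(n)$. We show that the best possible second moment of the normalized weight of a slice is, in the worst case,
$$\exp\Big((1+o(1))\,\frac{(\Lambda-1)^2}{4\Lambda}\,\frac{d^2}{n}\Big).$$
The curvature weights achieve this bound. The lower bound holds for every nonnegative unbiased weighting, even one that knows the whole hypersurface, on examples arbitrarily close to a sphere. In this class the curse of dimensionality can therefore be postponed until $d$ is of order $\sqrt n$, and no further.

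Finally, we remove the restriction on the curvatures and find the worst-case optimum to within a factor $1+2/d$. In the same range of $d$ it is $4^{(1+o(1))d}$.

*Keywords: integral geometry, kinematic measure, Chern-Gauss-Bonnet theorem, variance lower bounds, Brunn-Minkowski inequality, concentration of measure*

## 1 Introduction

Conditioning a random vector on a constraint leads to the problem of sampling from a manifold [2]. Integral geometry offers a way to do this: intersect the manifold with a random search-subspace, pick a point of the intersection, and correct the bias with a weight. When the manifold represents a rare event, the search-subspace must have high dimension to meet it. Mangoubi and Edelman [1] observed that the volumes of the intersections can then have exponentially large variance, so that a few slices carry almost all of the weight.

To see their remedy, picture a sphere $\mathcal M\subset\mathbb R^{n+1}$ and a random $(d+1)$-dimensional plane that meets it. The slice is a $d$-sphere. Its volume depends very strongly on where the plane passes, but its total curvature does not depend on this at all. If we weight by curvature, every slice receives the same total weight $W=1$. It is argued in [1, §4.4] that this is often the ideal use of second-order information. In [1, §§4.5–4.6] it is suggested that higher derivatives, or the Atiyah-Singer integrand, might do better.

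Now deform the sphere. The total curvature of a slice is still constant, but the more curved parts of $\mathcal M$ are oversampled, and we must divide by the $d$-th mean curvature $H_d$ to restore unbiasedness. Call $\mathcal M$ *$\Lambda$-pinched* if all its principal curvatures, at all points, lie in one interval $[a,\Lambda a]$ with $a>0$. Throughout, $\Lambda>1$ and
$$\gamma=\frac{(\Lambda-1)^2}{4\Lambda}.$$
Since $H_d$ may vary by a factor $\Lambda^d$, one might expect the exponential variance to come back immediately.

We will see in Section 3 that it does not. At a random point, the sum of the principal curvatures concentrates as well as a sum of independent variables. As a result, on every $\Lambda$-pinched hypersurface the curvature weights satisfy
$$\mathbb E[W^2]\le\exp\Big(\frac{\gamma d^2}{n-(1+\gamma)d}\Big)\qquad\text{whenever }(1+\gamma)d<n.$$

Our main result is that the remaining variance cannot be removed. In Section 5 we construct a $\Lambda$-pinched, slightly corrugated sphere on which *every* nonnegative unbiased weighting has $\mathbb E[W^2]\ge\exp((1-\varepsilon)\gamma d^2/n)$, for all $C_0\le d\le n/C_0$, where $C_0=C_0(\Lambda,\varepsilon)$. So on this class no higher-order or index-theoretic weights can improve the worst-case exponent when $1\ll d\ll n$, even by a constant factor. The obstruction is geometric: for $\sqrt n\ll d\ll n$, almost every slice misses a set that carries almost all of the area. This also determines, to leading exponential order, how many independent slices a sampler needs.

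Two further results complete the picture. For $d=o(n^{2/3})$, the curvature weights are asymptotically optimal on each individual pinched hypersurface whose $H_d$ varies smoothly enough (Section 4). Without pinching, the best worst-case second moment is $\binom nd^2/\binom{n+d}{2d}$ up to a factor $1+2/d$ (Section 6).

As far as we know, the variance of the curvature weights has been analyzed only for spheres [1], and no lower bound against all weightings was known. Variances of other slicing estimators have been studied for zero-dimensional slices of algebraic manifolds [3], for linear sections in stereology [4], and for subsets of the sphere [5].

On the geometric side, Perez [6], using the method of De Lellis and Topping [7], proved an $L^2$ estimate which implies that the normalized mean curvature has variance $O(1/n)$ in our setting; see also [8]. We need exponential estimates with sharp constants. The idea of deriving concentration from Alexandrov-Fenchel inequalities appears in [9, 10], where it is applied to the sequence of intrinsic volumes. Our lower bound uses a reverse Alexandrov-Fenchel inequality of Kwong and Wei [11].

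**Remark 1.** We work in the setting of the collection-of-spheres example [1, §4.7], with a convex hypersurface in place of each sphere. The slices are independent and the ambient space is Euclidean. We make no claim about higher codimension, or about the mixing time of a chain whose subspaces pass through its current point.

# Part I. Theoretical results and discussion

## 2 Integral and convex geometry preliminaries

Let $\mathcal M=\partial K\subset\mathbb R^{n+1}$ be a smooth closed convex hypersurface with outer normal $\nu$, shape operator $A$ and principal curvatures $\kappa_i>0$. Let $\sigma$ be its uniform probability measure, and write $\overline f=\int f\,d\sigma$.

Let $e_j$ be the $j$-th elementary symmetric polynomial of the $\kappa_i$, and let $e_j^{(i)}$ be the same polynomial with $\kappa_i$ omitted. Put $H_j=e_j/\binom nj$ and $H=H_1$. We often rescale so that $\overline H=1$. The curvatures of a $\Lambda$-pinched hypersurface then lie in $[\Lambda^{-1},\Lambda]$.

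### 2.1 Kinematic measure and unbiased weightings

Fix $1\le d\le n-1$. The kinematic measure on planes $y+L$ is given by Haar measure on the $(d+1)$-dimensional linear subspaces $L$ and Lebesgue measure on $y\in L^\perp$. Let $S$ be drawn from this measure, conditioned to meet $K$. The slice $S\cap\mathcal M$ has dimension $d$ almost surely.

**Definition 1** (Unbiased weighting). A weighting assigns to each $S$, measurably, a finite nonnegative measure $w_S$ on $S\cap\mathcal M$. It is *unbiased* if $\mathbb E\int f\,dw_S=\overline f$ for all continuous $f$. Its total weight $W=w_S(\mathcal M)$ then has mean 1. We put
$$V_d(\mathcal M)=\inf\mathbb E[W^2],$$
where the infimum is over all unbiased weightings.

Thus $V_d-1$ is the least attainable variance. The weights may depend on all of $\mathcal M$, so every weighting allowed by [1, Theorem 2] is included. All our lower bounds start from the following inequality.

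**Lemma 1.** *For every continuous $g\ge0$ that is not identically zero,*
$$V_d(\mathcal M)\ge\frac{\overline g^{\,2}}{\mathbb E\big[\max_{S\cap\mathcal M}g^2\big]}.$$

*Proof.* We have $\overline g=\mathbb E\int g\,dw_S\le\mathbb E[W\max_{S\cap\mathcal M}g]$. Apply Cauchy-Schwarz. ∎

### 2.2 The Chern-Gauss-Bonnet weights

Fix $x\in\mathcal M$ and define $\theta\in[0,\pi/2]$ by $\sin\theta=|P_L\nu(x)|$, where $P_L$ is orthogonal projection. Almost every $L$ can be written as
$$L=E\oplus\mathbb R(\sin\theta\,\nu+\cos\theta\,u),\qquad E=L\cap T_x\mathcal M,\tag{1}$$
with $u\in T_x\mathcal M$ a unit vector orthogonal to $E$. Under Haar measure, $(E,u)$ is rotation invariant in $T_x\mathcal M$ and independent of $\theta$, and $\sin^2\theta\sim\mathrm{Beta}(\frac{d+1}2,\frac{n-d}2)$. The coarea formula gives, for each $L$,
$$\int_{L^\perp}\int_{(y+L)\cap\mathcal M}f\,d\mathrm{Vol}_d\,dy=\int_{\mathcal M}f\sin\theta\,d\mathrm{Vol}_n.\tag{2}$$

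Let $\mu_S$ be the Gauss-Kronecker curvature measure of the slice, divided by its total mass $\mathrm{Vol}(\mathbb S^d)$. Draw $X$ from $\mu_S$. Equivalently, $X$ is the extreme point of the slice in a uniformly random direction of $L$. The first assertion below is the classical Crofton formula for curvature measures [12, §4.4].

**Lemma 2.** *The point $X$ has density $H_d/\overline{H_d}$ with respect to $\sigma$. Given $X$, we have $\sin^2\theta\sim\mathrm{Beta}(1,\frac{n-d}2)$. Independently of $\theta$, the pair $(E,u)$ has density $\det(A|_E)/H_d(X)$ with respect to its invariant law.*

Here $A|_E$ is the second fundamental form restricted to $E$.

*Proof.* By Meusnier's formula the curvature of the slice is $\det(A|_E)/\sin^d\theta$. By (2), the density of $(X,L)$ with respect to $\sigma\otimes\mathrm{Haar}$ is proportional to $\det(A|_E)\sin^{1-d}\theta$. By the Cauchy-Binet formula and symmetry, the invariant average of $\det(A|_E)$ is $H_d$. ∎

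Hence
$$dw_S^{\rm GB}=\frac{\overline{H_d}}{H_d}\,d\mu_S$$
is unbiased. For even $d$ this is the Chern-Gauss-Bonnet weighting of [1], normalized to have mean 1. Jensen's inequality for $\mu_S$ and Lemma 2 give
$$\mathbb E[W_{\rm GB}^2]\le\overline{H_d}\int H_d^{-1}\,d\sigma.\tag{3}$$

### 2.3 Inequalities from convex geometry

We use four standard facts.

- **Brunn-Minkowski for surface area** [12, §7.4]. For convex bodies in $\mathbb R^{k+1}$, the $k$-th root of the surface area is concave under Minkowski combinations.
- **Alexandrov-Fenchel** [12, §7.3]. The sequence $\overline{H_j}$ is log-concave. In particular $\overline{H_d}\le\overline H^{\,d}$.
- **Blaschke's rolling theorem** [12, §3.2]. If all $\kappa_i\ge1/r$, then $K$ lies in the ball with center $x-r\nu(x)$ and radius $r$, for every $x\in\mathcal M$.
- **Berwald's inequality** [13]. If $f\ge0$ is concave on a convex body in $\mathbb R^m$ and $y$ is uniform on that body, then $\big(\binom{m+p}{m}\mathbb E f(y)^p\big)^{1/p}$ is nonincreasing in $p>0$.

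The constant $\gamma$ enters through Kantorovich's inequality. If $b=\Lambda a$ and $\xi\in[a,b]$ has mean $\mu$, then
$$\mathrm{Var}(\xi)\le(b-\mu)(\mu-a)\le\gamma\mu^2.\tag{4}$$

## 3 An upper bound via the Brunn-Minkowski inequality

**Theorem 1.** *If $\mathcal M$ is $\Lambda$-pinched and $(1+\gamma)d<n$, then*
$$\mathbb E[W_{\rm GB}^2]\le\overline{H_d}\int H_d^{-1}\,d\sigma\le\exp\Big(\frac{\gamma d^2}{n-(1+\gamma)d}\Big).$$

No bound on the derivatives of the curvature is assumed. We first show that $H$ concentrates, and then compare $H_d$ with $H^d$.

### 3.1 Concentration of the mean curvature

**Lemma 3.** *Suppose all curvatures lie in $[a,b]$, where $b=\Lambda a$. Let $\xi$ be the $\{a,b\}$-valued random variable with mean $\overline H$. Then for every real $s$,*
$$\int e^{s(\kappa_1+\dots+\kappa_n)}\,d\sigma\le\big(\mathbb Ee^{s\xi}\big)^n.\tag{5}$$
*Consequently, if $\overline H=1$, then for $t>0$ and $\gamma d<n$,*
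$$\sigma\big(\pm(H-1)\ge t\big)\le e^{-2nt^2/\Lambda^2},\qquad\int H^{-d}\,d\sigma\le\prod_{j=1}^d\Big(1-\frac{j\gamma}n\Big)^{-1}.\tag{6}$$

*Proof.* Let $\ell(\kappa)=\alpha+\beta\kappa$ agree with $e^{s\kappa}$ at $a$ and $b$. Then $\ell(\kappa)\ge e^{s\kappa}>0$ on $[a,b]$.

Let $h$ be the support function of $K$ on $\mathbb S^n$, so that $\nabla^2h+hI$ has eigenvalues $1/\kappa_i$. The corresponding eigenvalues for $\alpha h+\beta$ are $\ell(\kappa_i)/\kappa_i>0$. So $\alpha h+\beta$ is the support function of a convex body $K'$. Changing variables by the Gauss map, the surface area of $(1-t)K+tK'$ is $\mathrm{Vol}_n(\mathcal M)\,\Phi(t)^n$, where
$$\Phi(t)^n=\int\prod_i\big(1-t+t\,\ell(\kappa_i)\big)\,d\sigma,\qquad0\le t\le1.$$
The function $\Phi$ is concave, with $\Phi(0)=1$ and $\Phi'(0)=\ell(\overline H)-1$. Hence $\Phi(1)\le\ell(\overline H)=\mathbb Ee^{s\xi}$, which proves (5).

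The tail bounds follow from Hoeffding's inequality $\mathbb Ee^{s(\xi-1)}\le e^{s^2(b-a)^2/8}$ [14], since $b-a\le\Lambda$.

For the negative moment, let $\mu(s)$ be the mean of $\xi$ under the law tilted by $e^{-s\xi}$. Its derivative is minus the tilted variance, so (4) gives $\mu'\ge-\gamma\mu^2$. Thus $\mu(s)\ge(1+\gamma s)^{-1}$ for $s\ge0$. Integrating, $\mathbb Ee^{-s\xi}\le(1+\gamma s)^{-1/\gamma}$. By (5),
$$\int H^{-d}\,d\sigma=\int_0^\infty\frac{s^{d-1}}{(d-1)!}\int e^{-sH}\,d\sigma\,ds\le\int_0^\infty\frac{s^{d-1}}{(d-1)!}\Big(1+\frac{\gamma s}n\Big)^{-n/\gamma}ds.$$
This beta integral equals the product in (6). ∎

### 3.2 The normalizer versus the mean curvature

At each point put $v=\frac1n\sum_i(\kappa_i/H-1)^2$. By (4), $v\le\gamma$.

**Lemma 4.** *At every point of a $\Lambda$-pinched hypersurface,*
$$H_d\ge H^d\prod_{j=1}^{d-1}\Big(1-\frac{j\gamma}{n-j}\Big)\qquad\text{if }(1+\gamma)d<n,\tag{7}$$
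$$H_d\le H^d\exp\Big(-\frac{d(d-1)}{2n}\,v+C(\Lambda)\frac{d^3}{n^2}\Big)\qquad\text{if }d\le n/2.\tag{8}$$

*Proof.* We have $\sum_i\kappa_ie_{j-1}^{(i)}=je_j$ and $\sum_i\kappa_i^2e_{j-1}^{(i)}=e_1e_j-(j+1)e_{j+1}$. Therefore
$$\frac{H_{j+1}}{H_j}=\frac{nH-jr_j}{n-j},\qquad r_j=\frac{\sum_i\kappa_i^2e_{j-1}^{(i)}}{\sum_i\kappa_ie_{j-1}^{(i)}}.$$
The numbers $e_{j-1}^{(i)}$ are ordered oppositely to the $\kappa_i$. Chebyshev's sum inequality with weights $\kappa_i$ gives $r_j\le\sum\kappa_i^2/\sum\kappa_i=H(1+v)$. Multiplying over $j<d$ proves (7).

For (8), use $e_{j-1}=e_{j-1}^{(i)}+\kappa_ie_{j-2}^{(i)}$, with $e_{-1}^{(i)}=0$, and $(j-1)e_{j-1}^{(i)}\ge a(n-j+1)e_{j-2}^{(i)}$. For $j\le n/2$ these give
$$e_{j-1}^{(i)}\le e_{j-1}\le(1+2\Lambda j/n)\,e_{j-1}^{(i)}.$$
Hence $r_j\ge H(1+v)(1-2\Lambda j/n)$, and so $H_{j+1}/H_j\le H(1-jv/n+C(\Lambda)j^2/n^2)$. Multiply over $j<d$. ∎

*Proof of Theorem 1.* The first inequality is (3). Rescale so that $\overline H=1$, which gives $\overline{H_d}\le1$. By (6) and (7),
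$$\int H_d^{-1}\,d\sigma\le\prod_{j=1}^d\Big(1-\frac{j\gamma}n\Big)^{-1}\prod_{j=1}^{d-1}\Big(1-\frac{j\gamma}{n-j}\Big)^{-1}.$$
Since $-\log(1-z)\le z/(1-z)$, a factor with index $j$ has logarithm at most $j\gamma/(n-(1+\gamma)d)$. The indices in the two products add up to $d^2$. ∎

## 4 A lower bound via test functions

A weighting can only move mass within a slice. A typical slice of a pinched hypersurface with $\overline H=1$ has diameter of order $n^{-1/2}$, and it sees a fraction of order $\sqrt{d/n}$ of a given gradient. A smooth function should thus vary by about $\sqrt d/n$ on a slice. This is much less than the shift of order $d/n$ that the density $H_d$ can cause in its mean. The next lemma makes the first estimate precise, including the contribution of unusually large slices.

**Definition 2.** A function on $\mathcal M$ is *$B$-regular* if it extends to a $C^2$ function on $K$ whose gradient, and whose Hessian in operator norm, are bounded by $B$.

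Put $\eta=d^{-1/2}+d/n$.

**Lemma 5.** *Let $\mathcal M$ be $\Lambda$-pinched with $\overline H=1$, and let $G$ be $B$-regular. There is $C=C(\Lambda,B)$ such that for $d\le n/C$ and $q\in\{1,2\}$,*
$$\mathbb E\Big[\max_{S\cap\mathcal M}e^{-qdG}\Big]\le e^{C\eta d^2/n}\int e^{-qdG}\,\frac{H_d}{\overline{H_d}}\,d\sigma.$$

*Proof.* Draw $X$ as in Lemma 2, and let $\Delta=\max_{y\in S\cap\mathcal M}|G(y)-G(X)|$. It suffices to show that $\mathbb E[e^{2d\Delta}\mid X]\le e^{C\eta d^2/n}$. All expectations below are conditional on $X$, and we may assume $d\le n/4$.

For $y$ in the slice, Blaschke's theorem gives
$$|y-X|^2\le2\Lambda\,|\langle y-X,\nu\rangle|\le2\Lambda\,|y-X|\sin\theta,$$
so $|y-X|\le2\Lambda\sin\theta$.

Let $F=E\oplus\mathbb Ru$. Let $z\in T_X\mathcal M$ be a unit vector along the tangential part of $\nabla G(X)$, and put $Y=|P_Fz|$. By (1), $y-X\in F\oplus\mathbb R\nu$, and its normal component is at most $|y-X|\sin\theta$. Taylor's formula along the segment from $X$ to $y$ yields
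$$\Delta\le C_1(Y\sin\theta+\sin^2\theta),\qquad C_1=C_1(\Lambda,B).$$

By Lemma 2, $Y$ and $\theta$ are independent. Also $\mathbb P(\sin^2\theta>t)=(1-t)^{(n-d)/2}\le e^{-nt/4}$, so
$$\mathbb Ee^{s\sin^2\theta}\le e^{8s/n}\qquad(0\le s\le n/8).\tag{9}$$

If $F$ were Haar distributed, the product of $Y^2$ and an independent $\chi_n^2$ variable would be $\chi_{d+1}^2$. Jensen's inequality would then give $\mathbb Ee^{nY^2/4}\le2^{(d+1)/2}$. The actual law of $F$ has density at most $\Lambda^d$, so $\mathbb Ee^{nY^2/4}\le(2\Lambda)^d$. By Jensen's inequality again,
$$\mathbb Ee^{sY^2}\le(2\Lambda)^{4sd/n}\qquad(0\le s\le n/4).\tag{10}$$

Take $\lambda=\min(d^{3/2},n/16)$. Then
$$2d\Delta\le(\lambda+2C_1d)\sin^2\theta+\frac{C_1^2d^2}{\lambda}\,Y^2.$$
For $d\le n/C$ the two coefficients lie in the ranges of (9) and (10). Therefore
$$\log\mathbb Ee^{2d\Delta}\le C'\Big(\frac{\lambda+d}n+\frac{d^3}{\lambda n}\Big)\le C\Big(\frac{d^{3/2}}n+\frac{d^3}{n^2}\Big)=C\eta\,\frac{d^2}n.\qquad∎$$

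**Theorem 2** (Optimality on individual hypersurfaces). *Let $\mathcal M$ be $\Lambda$-pinched with $\overline H=1$, and suppose that $d^{-1}\log H_d$ is $B$-regular. There is $C=C(\Lambda,B)$ such that for $d\le n/C$,*
$$e^{-C(d^{3/2}/n+d^3/n^2)}\,\mathbb E[W_{\rm GB}^2]\le V_d(\mathcal M)\le\mathbb E[W_{\rm GB}^2].$$
*In particular, for fixed $\Lambda$ and $B$ and for $d=o(n^{2/3})$, the ratio $V_d(\mathcal M)/\mathbb E[W_{\rm GB}^2]$ tends to 1.*

*Proof.* Apply Lemma 1 to $g=1/H_d$, and Lemma 5 to $G=d^{-1}\log H_d$ with $q=2$. This gives
$$V_d(\mathcal M)\ge e^{-C\eta d^2/n}\,\overline{H_d}\int H_d^{-1}\,d\sigma.$$
Now use (3). ∎

# Part II. Worst-case examples

## 5 A corrugated sphere

**Theorem 3** (Lower bound for all weightings). *For every $\Lambda>1$ and $\varepsilon\in(0,1)$ there is $C_0$ with the following property. For each $n\ge C_0$ there is a $\Lambda$-pinched hypersurface $\mathcal M\subset\mathbb R^{n+1}$, within Hausdorff distance $\varepsilon$ of the unit sphere, such that for all $C_0\le d\le n/C_0$:*

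*(a) $V_d(\mathcal M)\ge\exp\big((1-\varepsilon)\gamma d^2/n\big)$.*

*(b) Some closed set $U\subset\mathcal M$ satisfies*
$$\sigma(U)\ge1-e^{-d^2/(C_0n)},\qquad\mathbb P(S\cap U\ne\emptyset)\le\exp\Big(-(1-\varepsilon)\frac{\gamma d^2}{2n}\Big).$$

Theorems 1 and 3 together give the sharp constant.

**Corollary 3.1.** *Fix $\Lambda>1$, and let $d\to\infty$ with $d=o(n)$. Taking suprema over $\Lambda$-pinched hypersurfaces,*
$$\log\sup_{\mathcal M}V_d(\mathcal M)\sim\log\sup_{\mathcal M}\mathbb E[W_{\rm GB}^2]\sim\frac{(\Lambda-1)^2}{4\Lambda}\,\frac{d^2}n.$$
*In particular, if $d/\sqrt n\to t>0$, the least worst-case variance tends to $e^{\gamma t^2}-1$.*

To prove Theorem 3 we must make every step of Section 3 nearly tight. Kantorovich's inequality is tight when the curvatures take only the two extreme values, in the right proportions. The Brunn-Minkowski steps are tight near a sphere, as we show first. A rapid oscillation of small amplitude will meet both requirements.

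### 5.1 Reversing the inequalities near a sphere

Write $x^T$ for the tangential part of the position vector. Let $T_j$ be the Newton tensor, which has eigenvalues $e_j^{(i)}$ in a principal frame. Kwong and Wei [11, Theorem 1.1] proved that for $1\le j\le n-1$,
$$\frac{\overline{H_j}^{\,2}-\overline{H_{j-1}}\;\overline{H_{j+1}}}{\overline{H_{j+1}}}\le\frac1{(j+1)\binom n{j+1}}\int\langle T_jAx^T,x^T\rangle\,d\sigma.\tag{11}$$

**Lemma 6.** *Let $\mathcal M$ be $\Lambda$-pinched, with $\overline H=1$ and $|x^T|\le\delta\le1$ everywhere. There is $C=C(\Lambda)$ such that for $d\le n/C$,*
$$\overline{H_d}\ge e^{-C\delta^2d^2/n},\qquad\int\prod_i\Big(1-\frac dn(\kappa_i-1)\Big)\,d\sigma\ge e^{-C\delta^2d^2/n}.$$

*Proof.* The eigenvalues $\kappa_ie_j^{(i)}$ of $T_jA$ add up to $(j+1)\binom n{j+1}H_{j+1}$. If $\kappa_i\ge\kappa_l$, then
$$\kappa_le_j^{(l)}\le\kappa_ie_j^{(i)}\le\Lambda\kappa_le_j^{(l)}.$$
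So each eigenvalue is at most $\Lambda/n$ times their sum, and (11) gives
$$\overline{H_j}^{\,2}-\overline{H_{j-1}}\;\overline{H_{j+1}}\le\frac{\Lambda\delta^2}n\,\overline{H_{j+1}}^{\,2}.\tag{12}$$
This step does not use the normalization $\overline H=1$.

Put $c_j=\overline{H_{j-1}}/\overline{H_j}$. Then $c_1=1$, and $c_j\ge1$ by log-concavity. By (12), $c_{j+1}-c_j\le\Lambda\delta^2/n$. Hence $\overline{H_d}=\prod_{j\le d}c_j^{-1}\ge e^{-\Lambda\delta^2d^2/(2n)}$.

For $0\le t\le1/(2\Lambda)$, consider the parallel hypersurface $\mathcal M_t=\{x-t\nu(x)\}$. It has the same $x^T$ as $\mathcal M$. Its curvatures are $\kappa_i/(1-t\kappa_i)\le2\Lambda$, and it is $2\Lambda$-pinched. Its area relative to that of $\mathcal M$ is
$$Z(t)=\int\prod_i(1-t\kappa_i)\,d\sigma\le1.$$
Differentiating twice, and applying (12) to $\mathcal M_t$ with $j=1$, we get
$$(Z^{1/n})''=(n-1)Z^{1/n}\big(\overline{H_2}-\overline{H_1}^{\,2}\big)(\mathcal M_t)\ge-C\delta^2.$$
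Thus $Z(t)^{1/n}\ge1-t-C\delta^2t^2$. For $t=d/(n+d)$, the integral in the lemma equals $Z(t)/(1-t)^n$, and the claim follows. ∎

### 5.2 Proof of Theorem 3

Choose $\Lambda_0\in(1,\Lambda)$ so that $\gamma_0=(\Lambda_0-1)^2/(4\Lambda_0)$ is at least $(1-\varepsilon/2)\gamma$. Set
$$a=\frac{\Lambda_0+1}{2\Lambda_0},\qquad b=\frac{\Lambda_0+1}2,\qquad\text{so that}\quad\frac ba=\Lambda_0,\quad(1-a)(b-1)=\gamma_0.$$
We choose $\delta>0$ small in terms of $\Lambda,\Lambda_0,\varepsilon$, then $\rho>0$ small in terms of $\delta$, and finally $C_0$ large. Constants in $O(\cdot)$ depend only on $\Lambda$.

**Step I: The hypersurface.** There is $\phi\in C_c^\infty(\mathbb R)$ such that $|\phi|,|\phi'|\le\delta$ and $a\le1+\phi''\le b$, and such that
$$I=\{s:\ |s|\le\delta^{-1/2},\ 1+\phi''(s)\notin\{a,b\}\}$$
has Lebesgue measure at most $\rho$.

To construct it, take a step function on $[0,1]$ that is symmetric about $1/2$, has values $a-1$ and $b-1$, and has mean zero. Shrink its support slightly and mollify symmetrically. Its zeroth and first moments vanish, so the result is $\phi_0''$ for some $\phi_0\in C_c^\infty(0,1)$. Now tile $[-\delta^{-1/2},\delta^{-1/2}]$ by short intervals $[s_j,s_j+r]$, and put $\phi(s)=r^2\phi_0((s-s_j)/r)$ on each. The function $\phi$ does not depend on $n$.

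Let $N=n+1$ and $\psi(s)=s^2/2+\phi(s)$. For a function $f$ of one variable write $[f](x)=\frac1N\sum_if(\sqrt N\,x_i)$. Define
$$\Psi=[\psi],\qquad\mathcal M=\{\Psi=1/2\}.$$
The Hessian of $\Psi$ is diagonal, with entries $\psi''(\sqrt Nx_i)\in[a,b]$. Also $|\nabla\Psi-x|\le\delta$. On $\mathcal M$ we therefore have
$$|x|=1+O(\delta),\qquad|\nabla\Psi|=1+O(\delta),\qquad|x^T|\le\delta.$$
The shape operator is the restriction of the form $\nabla^2\Psi/|\nabla\Psi|$ to the tangent space. So $\mathcal M$ is $\Lambda$-pinched for small $\delta$. Minkowski's formula $\int H\langle x,\nu\rangle\,d\sigma=1$ gives $\overline H=1+O(\delta)$.

The mean curvature is
$$H=\frac Nn\,\frac{[\psi'']}{[\psi'^2]^{1/2}}-\frac1n\,\frac{[\psi''\psi'^2]}{[\psi'^2]^{3/2}}.$$
Each function $f$ inside a bracket has bounded second derivative, because $\phi$ has compact support. Moreover,
$$\|\nabla^2[f]\|\le\|f''\|_\infty,\qquad|\nabla[f]|\le|f'(0)|+\|f''\|_\infty|x|.$$
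Multiply the formula for $H$ by a smooth cutoff in $[\psi'^2]$ that equals 1 near 1 and vanishes near 0. This shows that $H$ is $B$-regular, with $B$ depending on $\phi$ but not on $n$.

**Step II: The curvatures at a typical point.** Let $\mathcal E_1$ be the set of $x\in\mathcal M$ for which at least $\delta N$ of the numbers $\sqrt Nx_i$ lie in $I$. We claim that $\sigma(\mathcal E_1)\le e^{-N}$ if $\rho$ is small and $N\ge2/\delta$.

The dilate $\sqrt N\mathcal M$ lies between the spheres of radii $\sqrt N/2$ and $2\sqrt N$. So its area is at least $c^N$, for an absolute $c>0$. Since $\sum_i|\nu_i|\ge1$, the area of $\sqrt N\mathcal E_1$ is at most twice the sum of the volumes of its $N$ coordinate projections. On each projection, the standard Gaussian density of $\mathbb R^n$ is at least $(2\pi)^{-n/2}e^{-2N}$, and at least $\delta N-1$ coordinates lie in $I$. The latter event has Gaussian probability at most $2^n\rho^{\delta N-1}$. Thus
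$$\sigma(\mathcal E_1)\le C_*^N\rho^{\delta N/2}$$
for an absolute constant $C_*$, which proves the claim.

At most $\delta N|x|^2$ indices satisfy $|\sqrt Nx_i|>\delta^{-1/2}$. So outside $\mathcal E_1$, all but $O(\delta N)$ diagonal entries of $\nabla^2\Psi$ equal $a$ or $b$. Restricting to a hyperplane changes the traces of this matrix and of its square by $O(1)$. Hence, for $n\ge1/\delta$,
$$\frac1n\sum_i(b-\kappa_i)(\kappa_i-a)=O(\delta)\qquad\text{outside }\mathcal E_1.\tag{13}$$

Now rescale $\mathcal M$ by a factor $1+O(\delta)$ so that $\overline H=1$. The pinching, the regularity of $H$, the bound $|x^T|=O(\delta)$ and (13) all persist. The hypersurface is within $O(\delta)$ of the unit sphere.

Put $\mathcal E=\mathcal E_1\cup\{|H-1|>\delta\}$. By (6), $\sigma(\mathcal E)\le3e^{-2\delta^2n/\Lambda^2}$. The identity
$$(\kappa-1)^2=\gamma_0+(a+b-2)(\kappa-1)-(b-\kappa)(\kappa-a)$$
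and (13) show that
$$\frac1n\sum_i(\kappa_i-1)^2=\gamma_0+O(\delta),\qquad v=\gamma_0+O(\delta)\qquad\text{outside }\mathcal E.\tag{14}$$

**Step III: The test function.** Put
$$\tau=d^2/n,\qquad g=e^{-d(H-1)}.$$
Take $C_0$ so large that Lemma 6 applies, that Lemma 5 applies to $G=H-1$, and that $1/d$, $d/n$ and the quantity $C\eta$ of Lemma 5 are all at most $\delta$.

Every integrand below lies between $e^{-O(d)}$ and $e^{O(d)}$. For large $C_0$ we have $e^{O(d)}\sigma(\mathcal E)\le\delta/n\le\delta\tau$. So deleting $\mathcal E$ changes each integral by a factor $e^{O(\delta\tau)}$.

Outside $\mathcal E$, expanding the logarithm and using (14) gives
$$\prod_i\Big(1-\frac dn(\kappa_i-1)\Big)=g\,e^{-(\gamma_0/2+O(\delta))\tau}.$$
The second inequality of Lemma 6 therefore implies
$$\overline g\ge e^{(\gamma_0/2-O(\delta))\tau}.\tag{15}$$

Next, (8), (14) and $H\le e^{H-1}$ give $gH_d\le e^{-(\gamma_0/2-O(\delta))\tau}$ outside $\mathcal E$. Insert this and the first inequality of Lemma 6 into Lemma 5. For $q=1,2$ we obtain
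$$\mathbb E\Big[\max_{S\cap\mathcal M}g^q\Big]\le e^{-(\gamma_0/2-O(\delta))\tau}\int g^{q-1}\,d\sigma.\tag{16}$$

- Lemma 1, (15) and (16) with $q=2$ give
$$V_d(\mathcal M)\ge e^{(\gamma_0/2-O(\delta))\tau}\,\overline g\ge e^{(\gamma_0-O(\delta))\tau}.$$
For small $\delta$ this proves (a).
- Let $U=\{H\le1+\delta d/n\}$. By (6), $\sigma(U)\ge1-e^{-2\delta^2\tau/\Lambda^2}$. On $U$ we have $g\ge e^{-\delta\tau}$. Markov's inequality and (16) with $q=1$ give
$$\mathbb P(S\cap U\ne\emptyset)\le e^{-(\gamma_0/2-O(\delta))\tau}.$$
For small $\delta$ and large $C_0$ this proves (b). ∎

### 5.3 How many slices a sampler needs

A large variance might come from rare events that a slightly biased algorithm could ignore. Indeed, the sample size needed for importance sampling is often far below the second moment [15]. Here a small bias halves the exponent, and it can do no more. The following idealized algorithm attains the optimum. It assumes access to $\overline{H_d}$ and to exact draws from $\mu_S$, and we count only the slices it uses.

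> **Algorithm 1** (Truncated curvature-reweighted sampler)
>
> **Input:** an oracle for $H_d$, the number $\overline{H_d}$, and a cutoff $R\ge1$.
> 1. Draw a new slice $S$ and a point $X\sim\mu_S$.
> 2. With probability $\min\{1,\overline{H_d}/(R\,H_d(X))\}$, **output** $X$. Otherwise return to step 1.

**Corollary 3.2.** *Fix $\Lambda>1$ and $\varepsilon\in(0,1)$, and let $\sqrt n\ll d\ll n$.*

*(a) Take $R=\exp((1+\varepsilon)\gamma d^2/(2n))$. Uniformly over $\Lambda$-pinched hypersurfaces, Algorithm 1 uses at most $(1+o(1))R$ slices on average, and its output is within $o(1)$ of $\sigma$ in total variation.*

*(b) On some $\Lambda$-pinched hypersurfaces the following holds. Every procedure that draws at most $\exp((1-\varepsilon)\gamma d^2/(2n))$ independent slices, and returns a point lying on one of them, has total variation error $1-o(1)$.*

*Proof.* (a) Rescale so that $\overline H=1$, and let $p=\sigma(RH_d<\overline{H_d})$. By Lemma 2, one round accepts a point with sub-probability density $R^{-1}\min\{1,RH_d/\overline{H_d}\}$. So the expected number of rounds is at most $R/(1-p)$, and the total variation error is at most $p$.

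For large $n$, (7) and $\overline{H_d}\le1$ show that $RH_d<\overline{H_d}$ implies $H\le e^{-\varepsilon\gamma d/(4n)}$. By (6), $p\le e^{-cd^2/n}\to0$, where $c=c(\Lambda,\varepsilon)>0$.

(b) Apply Theorem 3(b) with $\varepsilon/2$. The probability that any of the slices meets $U$ is at most $e^{-\varepsilon\gamma d^2/(4n)}\to0$, while $\sigma(U)\to1$. ∎

## 6 Convex hypersurfaces without pinching

We finally show that convexity alone does not postpone the curse. Put $m=n-d$ and
$$\beta_{n,d}=\frac{\binom nd^2}{\binom{n+d}{2d}}=\binom{2d}d\prod_{i=1}^d\frac{m+i}{m+d+i}.$$
If $d\to\infty$ and $d=o(n)$, then $\beta_{n,d}=4^{(1+o(1))d}$.

**Theorem 4.** *For all $1\le d\le n-1$,*
$$\beta_{n,d}\le\sup_{\mathcal M}V_d(\mathcal M)\le\Big(1+\frac2d\Big)\beta_{n,d},$$
*where the supremum is over all smooth closed convex hypersurfaces of $\mathbb R^{n+1}$ with positive curvatures.*

*Proof.* **Step I: A flattened cone.** Write points as $(y,z)\in\mathbb R^m\times\mathbb R^{d+1}$. Let $D$ be the unit ball of $\mathbb R^m\times\{0\}$, and put $g(y,z)=(1-|y|)_+^d$. The average of $g^q$ over $D$ is
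$$I_q=\binom{m+qd}m^{-1}.$$

Consider the body $\{|y|+|z|/t\le1\}$. Under the uniform measure on its boundary, $y$ has density proportional to $g$, so $g$ has mean $I_2/I_1$. As $t\to0$ the body shrinks to $D$. Boundary measures are weakly continuous in the Hausdorff metric [12, §4.2]. We can therefore choose smooth, positively curved bodies $K_j\supset D$ with $K_j\to D$ and $\int g\,d\sigma_j\to I_2/I_1$.

The planes meeting $D$ have positive kinematic measure, and the measure of those meeting $K_j$ but not $D$ tends to zero. Almost every plane $S$ that meets $D$ does so in a single point. That point is uniform in $D$, by translation invariance, and $S\cap\partial K_j$ converges to it. By bounded convergence, $\mathbb E[\max_{S\cap\partial K_j}g^2]\to I_2$. Lemma 1 now gives
$$\liminf_jV_d(\partial K_j)\ge I_2/I_1^2=\beta_{n,d}.$$

**Step II: A matching weighting.** Let $p(L)=\mathrm{Vol}_m(P_{L^\perp}K)$. When $S=y+L$ is conditioned to meet $K$, the direction $L$ has density proportional to $p(L)$. Given $L$, the point $y$ is uniform on $P_{L^\perp}K$. We claim that for every fixed unit vector $\nu$,
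$$\mathbb E|P_L\nu|^2\le\frac{d+2}{n+2},\qquad\omega(\nu):=\mathbb E|P_L\nu|\ge\sqrt{\frac d{n+2}}.\tag{17}$$

Decompose $L$ as in (1), with $\nu^\perp$ as the tangent space. Cauchy's projection formula for the body $P_{E^\perp}K$ expresses $p(L)$ as an integral of $|\langle\sin\theta\,\nu+\cos\theta\,u,\zeta\rangle|$ against a positive measure in $\zeta$ that depends only on $E$. Average over $u\mapsto-u$. It follows that the Haar average $\tilde p(\theta)$ of $p(L)$ given $\theta$ is a positive mixture of functions $\max(\alpha\sin\theta,\alpha'\cos\theta)$ with $\alpha,\alpha'\ge0$.

So $\tilde p/\cos\theta$ is nondecreasing and $\tilde p/\sin\theta$ is nonincreasing. By monotonicity of likelihood ratios, under the law of $S$ the variable $\sin^2\theta$ lies stochastically between $\mathrm{Beta}(\frac{d+1}2,\frac{m+1}2)$ and $\mathrm{Beta}(\frac{d+2}2,\frac m2)$. The beta moment formulas, together with
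$$\sqrt{s-1/2}\le\Gamma(s+1/2)/\Gamma(s)\le\sqrt s,$$
give (17).

Define
$$dw_S(x)=\frac{p(L)}{\mathrm{Vol}_n(\mathcal M)\,\omega(\nu(x))}\,d\mathrm{Vol}_d(x).$$
This weighting is unbiased by (2). Let $s(y)=\mathrm{Vol}_d((y+L)\cap\mathcal M)$. By convexity of $K$, monotonicity of surface area and the Brunn-Minkowski inequality, $s^{1/d}$ is concave on $P_{L^\perp}K$. Berwald's inequality with exponents $d$ and $2d$, followed by (2), gives
$$\mathbb E[s^2\mid L]\le\beta_{n,d}\,\mathbb E[s\mid L]^2=\beta_{n,d}\Big(\frac{\mathrm{Vol}_n(\mathcal M)}{p(L)}\int|P_L\nu|\,d\sigma\Big)^2.$$
By Cauchy-Schwarz and (17),
$$\mathbb E[W^2]\le\frac{n+2}d\,\beta_{n,d}\int\mathbb E|P_L\nu|^2\,d\sigma\le\frac{d+2}d\,\beta_{n,d}.\qquad∎$$

**Remark 2.** The weights in Step II use no curvature. In the worst case over all convex hypersurfaces, curvature information therefore gains at most a factor $1+2/d$ over them. For a fixed pinching ratio it reduces the exponent to order $d^2/n$. We have not determined the transition between these regimes as $\Lambda$ grows with $n$, nor the exact exponent for pinched hypersurfaces when $d/n$ tends to a positive constant.

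## References

[1] O. Mangoubi and A. Edelman. Integral geometry for Markov chain Monte Carlo: overcoming the curse of search-subspace dimensionality. arXiv:1503.03626, 2015.

[2] P. Diaconis, S. Holmes and M. Shahshahani. Sampling from a manifold. In *Advances in Modern Statistical Theory and Applications*, pages 102–125. IMS, 2013.

[3] P. Breiding and O. Marigliano. Random points on an algebraic manifold. arXiv:1810.06271, 2018.

[4] A. Kousholt, M. Kiderlen and D. Hug. Surface tensor estimation from linear sections. arXiv:1404.6907, 2014.

[5] U. Grupel. Sampling by intersections with random geodesics. arXiv:1809.08961, 2018.

[6] D. Perez. *On nearly umbilical hypersurfaces.* PhD thesis, Universität Zürich, 2011.

[7] C. De Lellis and P. M. Topping. Almost-Schur lemma. *Calc. Var. Partial Differential Equations*, 43:347–354, 2012.

[8] K.-K. Kwong. On an inequality of Andrews, De Lellis and Topping. arXiv:1209.4192, 2012.

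[9] M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati and J. A. Tropp. Concentration of the intrinsic volumes of a convex body. arXiv:1810.12412, 2018.

[10] H. Aravinda, A. Marsiglietti and J. Melbourne. Concentration inequalities for ultra log-concave distributions. arXiv:2104.05054, 2021.

[11] K.-K. Kwong and Y. Wei. Upper bounds for the Alexandrov-Fenchel deficit via integral formulas. arXiv:2503.15884, 2025.

[12] R. Schneider. *Convex Bodies: The Brunn-Minkowski Theory.* Second edition, Cambridge University Press, 2014.

[13] L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.*, 79:17–37, 1947.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[15] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28:1099–1135, 2018.
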